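# On Linear Quadratic Potential Games with Arbitrary Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a finite-horizon linear quadratic (LQ) game is a potential game. Hosseinirad et al. answered this question for two agents with a scalar state, and gave sufficient conditions for decoupled dynamics with local state feedback. Our criterion is necessary and sufficient for any number of agents, any dimensions, coupled or decoupled dynamics, and every linear information structure, including output feedback, memory and delayed sharing. It requires each coefficient of the loss, written in terms of the actions, to be shared by the agents on certain paths of a graph. It can be checked in polynomial time. For decoupled agents with scalar actions and state dimensions $n^i,n^j$, it replaces the known $n^in^j+1$ equations per pair and stage by at most $n^i+n^j$. We also characterize infinite-horizon potential games with controllable dynamics and stationary gains, under full-state and under decoupled feedback. Finally, we show that the potential of a finite-horizon game is always an LQ control loss, and that it persists when the information structure is enlarged to a partially nested one.

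## 1 Introduction

In vehicle formations and energy networks, several agents steer a dynamic system, each with its own objective and measurements. Linear quadratic (LQ) games are the basic model of this situation. Even in this model, policy gradient methods can fail to converge to a Nash equilibrium [10]. Potential games [11] are better behaved, since all agents descend one function. It is therefore useful to know which LQ games are potential.

A smooth game is potential if and only if the Jacobian of its pseudo-gradient is symmetric [11]. For feedback policies, this is a polynomial identity in all the gains, with degree growing with the horizon. It does not directly tell us which loss matrices are allowed. Examining each stage separately does not settle the question either [9].

The closest work is that of Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour [8]. They characterized potential games with two agents and a scalar state, and left higher dimensions open. Their main theorem concerns decoupled dynamics with local state feedback. It states that the game is potential if the state and action weights satisfy, for all agents $i,j$ and all stages $t$,

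$$\text{(C1)}\quad (Q^i_{t+1})_{ij}=(Q^j_{t+1})_{ij},\qquad\qquad \text{(C2)}\quad (R^i_t)_{ij}=(R^j_t)_{ij}.$$

They noted that these conditions need not be necessary, but suggested that further solutions might require very special dynamics. They listed other information structures and the infinite horizon as open directions.

In continuous time, Guo and Zhang [3] extended the Jacobian test and gave sufficient conditions of the type (C1)–(C2) for distributed games. They also proved that, under a rank condition on the control coefficients, a full-state feedback LQ game is a Markov potential game exactly when the costs are identical. Plank and Zhang [12] used pairwise symmetry as a sufficient condition in distributed LQ games, and bounded the error caused by asymmetry. Approximate potentials are also studied in [2,4]. Prasad, Mohapatra and Reddy [13] considered a different notion, in which some optimal control problem has a feedback Nash equilibrium as its solution. To our knowledge, no explicit necessary and sufficient condition was known for the decoupled games of [8], or for general information structures.

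### 1.1 Contributions

- We characterize finite-horizon LQ potential games for every linear information structure (Theorem 5). No rank, controllability, definiteness or nondegeneracy assumption is needed.
- We evaluate the criterion for full-state feedback in any dimension (Proposition 7) and for decoupled games (Theorem 9). The latter replaces the main theorem of [8] by an equivalence, and gives a strictly larger class for all dynamics. We also treat sensing networks (Corollary 11).
- We characterize infinite-horizon potential games with controllable dynamics and stationary gains, for both feedback structures of [8] (Theorem 12).
- We show that every finite-horizon LQ potential game has an LQ control loss as its potential (Proposition 13). The potential persists under a partially nested enlargement of the information structure, where equilibria solve a linear system if the potential is strictly convex in the actions (Proposition 14).

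Section 2 sets up the games. Section 3 contains the characterizations, and Section 4 studies potential functions and equilibria. Section 5 concludes. The infinite-horizon proof is in Appendix A.

### 1.2 Notations

The letters $i,j,h,l$ denote agents and $s,t$ denote times. The letters $a,b,c,d,e$ index the scalar decisions defined in Section 2.2. If a matrix $Z$ is partitioned by agents, $(Z)_{ij}$ is its $(i,j)$ block. Once a pair $(i,j)$ is fixed, we write $\Delta Z=Z^i-Z^j$. The $a$th unit vector is $\mathbf e_a$. Random variables that agree almost surely are identified.

## 2 Linear quadratic game setup

### 2.1 Linear quadratic games

There are $N\ge2$ agents, and the state $x_t\in\mathbb R^n$ evolves as

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,t_f-1. \tag{1}$$

Here $B=[B^1\ \cdots\ B^N]$, and $u_t=(u^1_t,\dots,u^N_t)\in\mathbb R^m$ collects the agents' actions, which may be vectors. The initial state, the disturbances $w_t$ and the measurement noises $\nu_t$ have finite second moments. Each $w_t$ has zero mean and is uncorrelated with $x_0,w_0,\dots,w_{t-1},\nu_0,\dots,\nu_t$. Any of these variables may be degenerate or zero.

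Agent $i$ has the loss

$$J^i=\mathbb E\Big[\sum_{t=0}^{t_f}(x_t-r^i_t)^TQ^i_t(x_t-r^i_t)+\sum_{t=0}^{t_f-1}u_t^TR^i_tu_t\Big], \tag{2}$$

with symmetric weights and deterministic references $r^i_t$. We write $\hat x_t$ for the state under zero actions, and set $X_t=\mathbb E[\hat x_t\hat x_t^T]$. Then $\mathbb E[\hat x_t\hat x_s^T]=A^{t-s}X_s$ for $s\le t$.

The dynamics are *decoupled* if $x_t=(x^1_t,\dots,x^N_t)$ with $x^i_t\in\mathbb R^{n^i}$ and

$$x^i_{t+1}=A^ix^i_t+b^iu^i_t+w^i_t .$$

**Example 1.** Two vehicles have decoupled double-integrator dynamics, with $A^i=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $b^i=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. Each measures its own position and velocity.

**Example 2.** The agents have decoupled scalar dynamics with $A^i,b^i\ne0$, and they share a common reference. Every entry of $X_0$ is nonzero. A directed sensing graph is given, and agent $h$ measures $x^h_t$ together with each $x^l_t$ for which there is an edge from $l$ to $h$.

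### 2.2 Nash equilibria and potential game definitions

A *decision* is one scalar entry of one vector $u_t$. We number the decisions $1,\dots,M$ in order of time, where $M=mt_f$, and stack them in $u\in\mathbb R^M$. Decision $a$ is taken at time $t(a)$ by its *owner* $o(a)$.

A *linear information structure* assigns an observation vector $y_a$ to each decision $a$. With $t=t(a)$, this vector is a fixed affine function of $x_0,\dots,x_t$, of $u_0,\dots,u_{t-1}$, and of $\nu_0,\dots,\nu_t$. The owner chooses a row vector $k_a$ freely and plays

$$u_a=k_ay_a .$$

The three structures of [8], up to the sign of the gains, are:

(i) open-loop, $y_a=1$;

(ii) full-state feedback, $y_a=x_{t(a)}$;

(iii) decoupled state feedback, $y_a=x^{o(a)}_{t(a)}$, with decoupled dynamics.

The definition also covers affine policies, noisy outputs, sparsity constraints, memory and delays. Let $k$ collect all gains, $k^i$ those of agent $i$, and $k^{-i}$ the others.

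**Definition 1.** A profile $k$ is a *Nash equilibrium* if $k^i$ minimizes $J^i(\cdot,k^{-i})$ for every $i$.

**Definition 2.** The game is *potential* if there is a function $\Pi$ such that, for all $i$, $k$ and $\tilde k^i$,

$$J^i(\tilde k^i,k^{-i})-J^i(k)=\Pi(\tilde k^i,k^{-i})-\Pi(k).$$

Equivalently, $J^i-\Pi$ is independent of $k_e$ whenever $o(e)=i$.

## 3 LQ potential games

We first prove the general criterion. We then evaluate it for coupled and decoupled dynamics, and finally turn to the infinite horizon.

### 3.1 Necessary and sufficient conditions for LQ potential games

Eliminating the states with (1) gives

$$y_a=\xi_a+\sum_{b<a}g_{ab}u_b . \tag{3}$$

The random vector $\xi_a$ is the observation under zero actions. The vectors $g_{ab}$ are deterministic and vanish unless $t(b)<t(a)$.

To eliminate the states from the losses, set $P^i_{t_f}=Q^i_{t_f}$, $p^i_{t_f}=Q^i_{t_f}r^i_{t_f}$, and

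$$P^i_t=Q^i_t+A^TP^i_{t+1}A,\qquad p^i_t=Q^i_tr^i_t+A^Tp^i_{t+1}. \tag{4}$$

The disturbance $w_t$ has zero mean and is uncorrelated with $(x_t,u_t)$. Telescoping $\mathbb E[x_t^TP^i_tx_t-2x_t^Tp^i_t]$ therefore yields

$$J^i(k)=J^i(0)+\sum_{t=0}^{t_f-1}\mathbb E\big[u_t^T(R^i_t+B^TP^i_{t+1}B)u_t+2u_t^TB^T(P^i_{t+1}Ax_t-p^i_{t+1})\big]. \tag{5}$$

Substituting $x_t=\hat x_t+\sum_{s<t}A^{t-1-s}Bu_s$, we obtain

$$J^i(k)=J^i(0)+\mathbb E\big[u^TH^iu+2u^T\eta^i\big]. \tag{6}$$

The symmetric matrix $H^i$ and the random vector $\eta^i$ do not depend on $k$. Their blocks, indexed by time, are

$$\begin{aligned}H^i_{(t,t)}&=R^i_t+B^TP^i_{t+1}B,\\ H^i_{(t,s)}&=B^TP^i_{t+1}A^{t-s}B\qquad(s<t),\\ \eta^i_t&=B^T(P^i_{t+1}A\hat x_t-p^i_{t+1}).\end{aligned} \tag{7}$$

The next definition combines the precedence relation of Ho and Chu [6] with the notion of a trek from linear graphical models [17].

**Definition 3.** Draw an edge $b\to a$ if $g_{ab}\neq0$. Write $a\preceq c$ if $a=c$ or a directed path leads from $a$ to $c$. Write $a\sim a'$ if $\mathbb E[\xi_a\xi_{a'}^T]\ne0$, where $a=a'$ is allowed. Define

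$$\mathcal I(a,c)=\{e:\ a\preceq e\preceq c\},\qquad \mathcal T(c,d)=\bigcup_{a\preceq c,\ a'\preceq d,\ a\sim a'}\big(\mathcal I(a,c)\cup\mathcal I(a',d)\big).$$

Thus $\mathcal T(c,d)$ consists of the decisions on pairs of paths that carry correlated signals to $c$ and to $d$. Two facts follow from the definition.

**(T1)** A nonempty $\mathcal I(a,c)$ contains $a$ and $c$, and a nonempty $\mathcal T(c,d)$ contains $c$ and $d$. Their largest elements are $c$ and $\max(c,d)$, respectively.

**(T2)** We have $e\in\mathcal T(d,d)$ if and only if $e\in\mathcal I(a,d)$ for some $a$ with $\xi_a\ne0$. Consequently, $\mathcal T(c,d)\subseteq\mathcal T(c,c)\cup\mathcal T(d,d)$.

Different terms of (6) can produce the same monomial in the gains. The following lemma shows that their dependence on a given gain can nevertheless never cancel completely.

**Lemma 4.** *Let $F(k)=\mathbb E[u^THu+2u^T\eta]$, where $H$ is a fixed symmetric matrix and $\eta$ is a fixed square-integrable random vector. Then $F$ is independent of $k_e$ if and only if*

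*(a) $H_{cd}=0$ whenever $e\in\mathcal T(c,d)$, and*

*(b) $\mathbb E[\eta_c\xi_a]=0$ whenever $e\in\mathcal I(a,c)$.*

**Proof.** *Sufficiency.* Iterating (3) gives $u_c=\sum_{a\preceq c}\Theta_{ca}\xi_a$, where

$$\Theta_{ca}=\sum_{a=a_0\to\cdots\to a_q=c}(k_{a_q}g_{a_qa_{q-1}})\cdots(k_{a_1}g_{a_1a_0})\,k_{a_0}.$$

The row $\Theta_{ca}$ involves only gains in $\mathcal I(a,c)$. We have

$$\mathbb E[u_cu_d]=\sum_{a\preceq c,\ a'\preceq d}\Theta_{ca}\,\mathbb E[\xi_a\xi_{a'}^T]\,\Theta_{da'}^T,\qquad \mathbb E[\eta_cu_c]=\sum_{a\preceq c}\Theta_{ca}\,\mathbb E[\eta_c\xi_a].$$

The first expression involves only gains in $\mathcal T(c,d)$. Hence (a) and (b) remove every term containing $k_e$.

*Necessity.* Say that $F$ is *supported up to $c$* if all entries of $H$ and $\eta$ with an index greater than $c$ vanish. We use induction on $c$, for all $e$ simultaneously. The case $c=0$ is trivial. Assume necessity for all functions supported up to $c-1$.

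*Step 1: products.* Let

$$Z=Z_0+\sum_{d<c}\alpha_du_d,\qquad Y=Y_0+\sum_{d<c}\beta_du_d,$$

with real constants $\alpha_d,\beta_d$ and fixed square-integrable scalars $Z_0,Y_0$. Suppose that $\mathbb E[ZY]$ is independent of $k_e$. We claim that, for $b,d<c$,

$$\begin{aligned}\alpha_d\beta_b&=0&&\text{if }e\in\mathcal T(b,d),\\ \alpha_d\,\mathbb E[Y_0\xi_a]=\beta_d\,\mathbb E[Z_0\xi_a]&=0&&\text{if }e\in\mathcal I(a,d).\end{aligned} \tag{8}$$

The induction hypothesis applies to $\mathbb E[ZY]-\mathbb E[Z_0Y_0]$. In the two respective cases, it gives

$$\alpha_d\beta_b+\alpha_b\beta_d=0,\qquad \alpha_d\,\mathbb E[Y_0\xi_a]+\beta_d\,\mathbb E[Z_0\xi_a]=0. \tag{9}$$

In particular, $\alpha_d\beta_d=0$ whenever $e\in\mathcal T(d,d)$.

If $e\in\mathcal T(b,d)$, then (T2) gives $\alpha_d\beta_d=0$ or $\alpha_b\beta_b=0$. The numbers $\alpha_d\beta_b$ and $\alpha_b\beta_d$ thus have zero product and zero sum, so both vanish.

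Now let $e\in\mathcal I(a,d)$. If $\xi_a=0$, there is nothing to prove. Otherwise (T2) gives $\alpha_d\beta_d=0$. One term in the second equation of (9) then vanishes, and hence so does the other. This proves (8).

*Step 2: isolating the last gain.* Let $F$ be supported up to $c$ and independent of $k_e$. By (T1), there is nothing to prove if $e>c$. Put $Z=\eta_c+\sum_{d<c}H_{cd}u_d$, so that

$$F=F_0+2k_c\,\mathbb E[y_cZ]+H_{cc}\,k_c\,\mathbb E[y_cy_c^T]\,k_c^T . \tag{10}$$

Here $F_0$ is supported up to $c-1$, and $F_0,y_c,Z$ involve only $k_1,\dots,k_{c-1}$.

*Step 3: the case $e<c$.* Comparing degrees in $k_c$ shows that $F_0$, $\mathbb E[y_cZ]$ and $H_{cc}\mathbb E[y_cy_c^T]$ are each independent of $k_e$. The induction hypothesis settles the coefficients of $F_0$.

Apply Step 1 to $Z$ and each entry of $y_c$. Apply it also to each entry of $y_c$ and $H_{cc}$ times that entry. For $b,d<c$, we obtain

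$$\begin{aligned}H_{cd}\,g_{cb}&=0&&\text{if }e\in\mathcal T(b,d),&&\text{(11a)}\\ H_{cd}\,\mathbb E[\xi_c\xi_a^T]&=0&&\text{if }e\in\mathcal I(a,d),&&\text{(11b)}\\ g_{cb}\,\mathbb E[\eta_c\xi_a^T]&=0&&\text{if }e\in\mathcal I(a,b),&&\text{(11c)}\\ H_{cc}\,g_{cb}&=0&&\text{if }e\in\mathcal T(b,b).&&\text{(11d)}\end{aligned}$$

Let $d<c$ and $e\in\mathcal T(c,d)$. Choose $a\preceq c$ and $a'\preceq d$ with $a\sim a'$ and $e\in\mathcal I(a,c)\cup\mathcal I(a',d)$. If $a=c$, then $e\in\mathcal I(a',d)$, and (11b) gives $H_{cd}=0$. If $a\neq c$, take a path from $a$ to $c$, passing through $e$ if $e\in\mathcal I(a,c)$. Let $b\to c$ be its last edge. Then $g_{cb}\ne0$ and $e\in\mathcal T(b,d)$, so (11a) gives $H_{cd}=0$.

Next let $e\in\mathcal I(a,c)$. Since $e\ne c$, there is an edge $b\to c$ with $e\in\mathcal I(a,b)$, and (11c) gives $\mathbb E[\eta_c\xi_a]=0$. If moreover $\xi_a\ne0$, then $e\in\mathcal T(b,b)$, and (11d) gives $H_{cc}=0$. By (T2), this covers the remaining case $e\in\mathcal T(c,c)$.

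*Step 4: the case $e=c$.* By (T1), only $\eta_c$ and row $c$ of $H$ are concerned. The function $F-F_0$ is identically zero, so Step 3 applies to it with every decision smaller than $c$ in place of $e$. Hence $H_{cd}=0$ if $\mathcal T(c,d)$ contains such a decision, and $\mathbb E[\eta_c\xi_a]=0$ if $\mathcal I(a,c)$ does.

By (T1), it remains to treat $\mathbb E[\eta_c\xi_c]$, and $H_{cc}$ when $\mathcal T(c,c)=\{c\}$. Setting $k_1=\dots=k_{c-1}=0$ in (10) gives

$$2k_c\,\mathbb E[\eta_c\xi_c]+H_{cc}\,\mathbb E[(k_c\xi_c)^2]=0\qquad\text{for all }k_c .$$

Thus $\mathbb E[\eta_c\xi_c]=0$. If $\mathcal T(c,c)=\{c\}$, then $\xi_c\ne0$ by (T2), so $H_{cc}=0$. ∎

To state the main result, we assign each coefficient to the owner of its latest decision:

$$\bar H_{cd}=\bar H_{dc}=H^{o(c)}_{cd}\quad(d\le c),\qquad \bar\eta_c=\eta^{o(c)}_c .$$

**Theorem 5.** *Under any linear information structure, the game (1)–(2) is potential if and only if the following hold for all agents $i,j$ and all decisions $a,c,d$.*

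*(P1) $H^i_{cd}=H^j_{cd}$ whenever $i$ and $j$ each own a decision in $\mathcal T(c,d)$.*

*(P2) $\mathbb E[\eta^i_c\xi_a]=\mathbb E[\eta^j_c\xi_a]$ whenever $i$ and $j$ each own a decision in $\mathcal I(a,c)$.*

*In that case, the potential is, up to an additive constant,*

$$\bar\Pi(k)=\mathbb E\big[u^T\bar Hu+2u^T\bar\eta\big]. \tag{12}$$

**Proof.** We first show that $\bar\Pi$ is the only candidate, by summing unilateral changes along a path as in [11]. Let $k^{(c)}=(k_1,\dots,k_c,0,\dots,0)$. Under $k^{(c)}$, the first $c$ decisions are the same as under $k$, and the others vanish. If $\Pi$ is a potential, (6) therefore gives

$$\begin{aligned}\Pi(k^{(c)})-\Pi(k^{(c-1)})&=J^{o(c)}(k^{(c)})-J^{o(c)}(k^{(c-1)})\\&=\mathbb E\Big[\bar H_{cc}u_c^2+2u_c\sum_{d<c}\bar H_{cd}u_d+2u_c\bar\eta_c\Big].\end{aligned}$$

Summing over $c$ yields $\Pi(k)-\Pi(0)=\bar\Pi(k)$.

The game is thus potential if and only if $J^i-\bar\Pi$ is independent of $k_e$ whenever $o(e)=i$. Apply Lemma 4 to $H^i-\bar H$ and $\eta^i-\bar\eta$. The condition becomes:

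- $H^i_{cd}=\bar H_{cd}$ for every agent $i$ owning a decision in $\mathcal T(c,d)$;
- $\mathbb E[\eta^i_c\xi_a]=\mathbb E[\bar\eta_c\xi_a]$ for every agent $i$ owning a decision in $\mathcal I(a,c)$.

By (T1), whenever one of these sets is nonempty, its owners include the agent who defines the barred coefficient. The two requirements are therefore equivalent to (P1) and (P2). ∎

**Remark 6.** Conditions (P1) and (P2) contain no policy variables. They are checked by computing (3), (4), (7) and reachability in a graph with $M$ vertices. This takes polynomially many arithmetic operations, and uses only the first two moments of the initial state and the noises. The proof uses only the representations (3) and (6), so it also covers time-varying dynamics and state–action cross terms.

For the rest of Section 3, we assume that no column of $B$ is zero.

### 3.2 Potential games with coupled dynamics

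**Proposition 7.**

*(a) Under structure (i), the game is potential if and only if $(\Delta H_{(t,s)})_{ij}=0$ for all $i\ne j$ and $s\le t$.*

*(b) Under structure (ii) with $X_0\neq0$, the game is potential if and only if, for all $i\ne j$,*

$$(\Delta R_0+B^T\Delta P_1B)_{ij}=0 \tag{13}$$

*and, for $0\le s<t\le t_f-1$,*

$$\begin{aligned}\Delta R_t+B^T\Delta P_{t+1}B&=0,\\ B^T\Delta P_{t+1}A^{t-s}B&=0,\\ B^T\big(\Delta P_{t+1}A^{t-s+1}X_s-\Delta p_{t+1}\mathbb E[\hat x_s]^T\big)&=0.\end{aligned} \tag{14}$$

*(c) If $A$ is invertible, $X_0\succ0$ and the references vanish, then (14) is equivalent to $\Delta R_t=0$ and $\Delta P_{t+1}B=0$ for all $t\ge1$. In that case, $J^i-J^j$ depends only on the gains at time $0$.*

**Remark 8.** Part (a) is the classical symmetry condition for a quadratic game. Parts (b) and (c) give the extension to higher dimensions raised in [8, Remark 7]. For $n=1$, $N=2$ and $A\neq0$, they reduce to [8, Proposition 5(b)].

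**Proof.** (a) There are no edges, and $a\sim a'$ for all decisions. Hence $\mathcal T(c,d)=\{c,d\}$ and (P2) is vacuous.

(b) Here $\xi_a=\hat x_{t(a)}$, and $g_{ab}$ is a column of $B$ when $t(a)=t(b)+1$. Thus $a\preceq c$ exactly when $a=c$ or $t(a)<t(c)$. Also, $a\sim a'$ for all decisions at time $0$.

If $c$ and $d$ are both taken at time $0$, then $\mathcal T(c,d)=\{c,d\}$. Otherwise $\mathcal T(c,d)$ contains every decision at time $0$. So (P1) consists of (13) and the first two lines of (14).

If $t(a)=s<t(c)$, then $\mathcal I(a,c)$ contains $a$ and $c$, and $a$ can be chosen to have any owner. Hence (P2) says that $\mathbb E[\eta^i_c\hat x_s]$ does not depend on $i$ for $s<t(c)$. This is the last line of (14).

(c) The last line of (14) with $s=0$ gives $B^T\Delta P_{t+1}=0$, and the first line then gives $\Delta R_t=0$. The converse is immediate. The final claim follows from (5). ∎

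### 3.3 Decoupled dynamics and information structure

For $i\ne j$, let $\tau^{ij}$ be the first time at which $(X_t)_{ij}\ne0$, with $\tau^{ij}=\infty$ if there is none. Set $D^{ij}_t=(P^i_t-P^j_t)_{ij}$. By (4),

$$D^{ij}_{t_f}=(\Delta Q_{t_f})_{ij},\qquad D^{ij}_t=(\Delta Q_t)_{ij}+(A^i)^TD^{ij}_{t+1}A^j . \tag{15}$$

**Theorem 9.** *Under structure (iii), the game is potential if and only if the following hold for every ordered pair $i\ne j$ and every $t$ with $\tau^{ij}\le t\le t_f-1$.*

*(D1) $(b^i)^TD^{ij}_{t+1}(A^j)^qb^j=0$ for $1\le q\le t-\tau^{ij}$.*

*(D2) $(R^i_t-R^j_t)_{ij}+(b^i)^TD^{ij}_{t+1}b^j=0$.*

**Proof.** For distinct decisions, $a\preceq c$ holds exactly when $o(a)=o(c)$ and $t(a)<t(c)$. Hence (P2) is vacuous, and (P1) concerns only decisions $c,d$ with different owners $i,j$. The set $\mathcal T(c,d)$ is then either empty or has exactly these two owners.

Let $t=t(c)\ge s=t(d)$. The set $\mathcal T(c,d)$ is nonempty if and only if $\mathbb E[\hat x^i_{t'}(\hat x^j_{s'})^T]\ne0$ for some $t'\le t$ and $s'\le s$. With $\sigma=\min(t',s')$, this matrix equals

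$$(A^i)^{t'-\sigma}(X_\sigma)_{ij}\big((A^j)^{s'-\sigma}\big)^T .$$

It vanishes if $\sigma<\tau^{ij}$, and is nonzero for $t'=s'=\tau^{ij}$. Thus $\mathcal T(c,d)$ is nonempty exactly when $s\ge\tau^{ij}$. By (7), condition (P1) is (D1) for $s<t$ and (D2) for $s=t$. ∎

**Remark 10.** Recursion (15) is an invertible linear change of variables, so (C1)–(C2) are the special case in which all $D^{ij}_{t+1}$ and $(\Delta R_t)_{ij}$ vanish. For scalar actions, they impose $n^in^j+1$ independent equations per unordered pair and stage.

In contrast, since $D^{ji}_t=-(D^{ij}_t)^T$, conditions (D1)–(D2) for both orders of the pair follow from

$$(b^i)^TD^{ij}_{t+1}=0,\qquad D^{ij}_{t+1}b^j=0,\qquad(\Delta R_t)_{ij}=0. \tag{16}$$

These are $n^i+n^j$ independent equations. They are also necessary when both subsystems are controllable, $A^i$ and $A^j$ are invertible, and $t-\tau^{ij}\ge\max(n^i,n^j)$. Indeed, the vectors $(A^j)^qb^j$ in (D1) then span $\mathbb R^{n^j}$, and likewise for $i$.

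For all dynamics, the class of potential games therefore exceeds that of [8] by at least $(n^i-1)(n^j-1)$ dimensions per pair and stage. At $t=0$ there is at most one equation, so the inclusion is always strict. Definiteness of the weights is no obstacle, because the diagonal blocks are unconstrained.

**Example 1 continued.** For any $\theta\ne0$, take $(\Delta R_t)_{12}=0$ and

$$(\Delta Q_{t_f})_{12}=\theta\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad(\Delta Q_t)_{12}=-\theta\begin{bmatrix}0&1\\1&1\end{bmatrix}\quad(t<t_f).$$

Then $D^{12}_t=\operatorname{diag}(\theta,0)$ for all $t$, so (16) holds. The game is potential although (C1) fails at every stage.

**Example 2 continued.** Let $S_t(h)$ be the set of agents, including $h$, from which $h$ can be reached in at most $t$ steps of the sensing graph. The following conditions interpolate between local and full-state feedback.

**Corollary 11.** *The game of Example 2 is potential if and only if, for all agents $h,l$,*

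*(a) $(R^h_0-R^l_0)_{hl}+b^hb^l(Q^h_1-Q^l_1)_{hl}=0$, and*

*(b) for $1\le t\le t_f-1$, each of $(Q^i_{t+1})_{hl}$ and $(R^i_t)_{hl}$ is the same for all $i\in S_t(h)\cup S_t(l)$.*

**Proof.** Let $c$ be the decision of $h$ at time $t$, and $d$ that of $l$ at time $s\le t$. The decisions $e\preceq c$ are owned by agents in $S_t(h)$, and include the time-$0$ decision of each such agent. All decisions at time $0$ are related by $\sim$. Hence the owners of $\mathcal T(c,d)$ are $S_t(h)\cup S_s(l)$.

For $s<t$, the entry $H^i_{cd}$ is a fixed nonzero multiple of $(P^i_{t+1})_{hl}$. Using both orders of $h,l$, we see that (P1) for $t\ge1$ says exactly that $(P^i_{t+1})_{hl}$ and $(R^i_t)_{hl}$ are constant on $S_t(h)\cup S_t(l)$. These sets increase with $t$, so backward induction in (4) makes this equivalent to (b). Given (b), condition (P1) at $t=0$ is (a).

Finally, for $t\ge1$, condition (b) implies that the agents in $S_t(h)$ share row $h$ of all state weights after time $t$. They therefore share $\eta^i_c$, which gives (P2). For $t=0$, condition (P2) is vacuous. ∎

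### 3.4 Infinite horizon and stationary gains

Now let $t_f=\infty$, with constant weights, zero references, no noise, and $u_t=Kx_t$. The gain $K$ is arbitrary under (ii) and block diagonal under (iii). Each agent chooses its own rows. Definition 2 is imposed on those profiles for which $A+BK$ is Schur stable. Theorem 5 does not apply here, because one gain is used at all times.

**Theorem 12.** *Let $(A,B)$ be controllable.*

*(a) Under structure (ii) with $X_0\ne0$, the game is potential if and only if, for each $i\ne j$, there is a symmetric $P$ with*

$$\Delta Q=P-A^TPA,\qquad\Delta R=-B^TPB,\qquad B^TPA=0 .$$

*In that case, the losses of any two agents differ by a constant.*

*(b) Under structure (iii), the game is potential if and only if, for each $i\neq j$ with $(X_0)_{ij}\ne0$, there is a matrix $D$ with*

$$\begin{aligned}(\Delta Q)_{ij}&=D-(A^i)^TDA^j,&(b^i)^TDA^j&=0,\\(\Delta R)_{ij}&=-(b^i)^TDb^j,&(A^i)^TDb^j&=0 .\end{aligned}$$

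The proof, given in Appendix A, examines the losses near the boundary of the stabilizing set.

## 4 Properties of LQ potential games

We return to the finite horizon and an arbitrary linear information structure.

### 4.1 The potential function

**Proposition 13.** *Every LQ potential game has a potential that is an LQ control loss, with state–action cross terms and linear terms, for the same dynamics and information structure:*

$$\bar\Pi(k)=\sum_{t=0}^{t_f-1}\mathbb E\Big[u_t^T\bar H_{(t,t)}u_t+2\sum_{i=1}^N(u^i_t)^T(B^i)^T\big(P^i_{t+1}Ax_t-p^i_{t+1}\big)\Big].$$

**Proof.** For $s<t$, block row $i$ of $\bar H_{(t,s)}$ is $(B^i)^TP^i_{t+1}A^{t-s}B$. Block $i$ of $\bar\eta_t$ is $(B^i)^T(P^i_{t+1}A\hat x_t-p^i_{t+1})$. Insert these in (12) and use $Ax_t=A\hat x_t+\sum_{s<t}A^{t-s}Bu_s$. ∎

### 4.2 Existence and computation of Nash equilibria

The *closure* of an information structure gives decision $c$ the observation $\tilde y_c=(y_a)_{a\preceq c}$. It is partially nested in the sense of [6]; see [15] for a related construction. Under (iii), it only lets each agent recall its own past states.

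**Proposition 14.**

*(a) A game is potential if and only if it is potential under the closure. Formula (12) gives the potential in both cases.*

*(b) Suppose that the game is potential and $\bar H\succ0$. Under the closure, a Nash equilibrium exists, and all equilibria generate the same actions. These actions are $u_c=\theta_c\tilde\xi_c$, where $\tilde\xi_c=(\xi_a)_{a\preceq c}$ and $\theta$ is any solution of the linear system*

$$\mathbb E\Big[\Big(\sum_d\bar H_{cd}\,\theta_d\tilde\xi_d+\bar\eta_c\Big)\tilde\xi_c\Big]=0,\qquad c=1,\dots,M. \tag{17}$$

Given (a), part (b) follows from the classical static reduction of partially nested teams [6,14]; see also [1]. We include the short argument.

**Proof.** (a) The closure has an edge $a\to c$ exactly when $a\preceq c$ and $a\neq c$. The order $\preceq$ and the sets $\mathcal I$ are therefore unchanged. In the closure, $b\sim b'$ holds exactly when $a\sim a'$ held originally for some $a\preceq b$ and $a'\preceq b'$. Since $\mathcal I(b,c)\subseteq\mathcal I(a,c)$ for $a\preceq b$, the sets $\mathcal T$ are unchanged, and so is (P1).

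The new condition (P2) for $(b,c)$ requires the owners of $\mathcal I(b,c)$ to agree on $\mathbb E[\eta^i_c\xi_a]$ for all $a\preceq b$. By the same inclusion, it follows from the original (P2). Taking $a=b$ gives the converse. Now apply Theorem 5.

(b) Suppose that $u_d=\theta_d\tilde\xi_d$ for all $d<c$. By (3), $\tilde y_c=L_c\tilde\xi_c$, where $L_c$ is unit lower triangular and polynomial in $\theta_1,\dots,\theta_{c-1}$. The recursion $\theta_c=k_cL_c$ thus defines a polynomial bijection $k\mapsto\theta$ with a polynomial inverse.

As a function of $\theta$, the potential is a convex quadratic that is bounded below. It attains its minimum, and its minimizers are the solutions of the stationarity equations (17). Every minimizer is an equilibrium. Conversely, an equilibrium is a stationary point of $\bar\Pi$ in $k$, hence in $\theta$, and so is a minimizer. The actions are unique because (12) is strictly convex in the random vector $u$. ∎

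**Remark 15.** The closure cannot be omitted in (b). Take two agents under structure (iii), with $t_f=2$, $x^i_{t+1}=x^i_t+u^i_t$, $x^i_0=1$ and

$$J^i=(x^i_1+2)^2+(x^i_2-2)^2+(u^i_0)^2+(u^i_1)^2 .$$

Conditions (C1)–(C2) hold and $\bar H\succ0$. The unique optimal action pair of each agent is $(-1,1)$. Memoryless gains generate the pairs $(k_0,\,k_1(1+k_0))$, which approach $(-1,1)$ but never equal it. Hence there is no best response and no Nash equilibrium. The existence statement in [8, Section 4.1] therefore needs an additional hypothesis.

## 5 Conclusion

We gave explicit necessary and sufficient conditions for a finite-horizon LQ game to be potential under any linear information structure. The conditions identify which agents must agree on each coefficient of the loss. For decoupled games, they describe a class strictly larger than the one given by (C1)–(C2), for all dynamics. We also characterized stationary infinite-horizon potential games under full-state and decoupled feedback, and showed that finite-horizon potentials are always LQ control losses.

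Our results do not cover stationary gains under general output feedback, or nonlinear policies. Both are natural directions for further work.

## Appendix A. Proof of Theorem 12

We use pole placement and the eigenvector test for stabilizability [16]. We also use Heymann's lemma [5]: if $(A,B)$ is controllable and $B\mathbf e_a\ne0$, then $(A+BK_0,B\mathbf e_a)$ is controllable for some real $K_0$. The encoding of quadratic forms by two-variable polynomials is borrowed from [18]. In this appendix, $a,b,c$ index rows of a gain, and $r,s$ index eigenvalues.

### A.1 A spectral formula

Fix a row $a$. Call a real stabilizing gain $K_0$ *$a$-regular* if $(A+BK_0,B\mathbf e_a)$ is controllable. By Heymann's lemma, the controllability determinant is a nonzero polynomial in $K_0$. Hence $a$-regular gains are dense among the stabilizing gains.

For such a gain, let $\chi$ be the characteristic polynomial of $A_0=A+BK_0$, and set

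$$v(z)=\operatorname{adj}(zI-A_0)B\mathbf e_a,\qquad\omega(z)=K_0v(z)+\chi(z)\mathbf e_a .$$

By controllability, the entries of $v$ form a basis of the polynomials of degree less than $n$. For a row $f$, the characteristic polynomial of $A_0+B\mathbf e_af$ is $\chi-fv$.

Given distinct $\lambda_1,\dots,\lambda_n\in\mathbb C$, define rows $f$ and $\ell_r$ by

$$fv(z)=\chi(z)-\prod_s(z-\lambda_s),\qquad\ell_rv(z)=\prod_{s\ne r}(z-\lambda_s),$$

and put $K(\lambda)=K_0+\mathbf e_af$. Since $(zI-A_0)v(z)=\chi(z)B\mathbf e_a$, we have

$$(A+BK(\lambda))v(\lambda_r)=\lambda_rv(\lambda_r),\qquad K(\lambda)v(\lambda_r)=\omega(\lambda_r).$$

The rows $\ell_r/(\ell_rv(\lambda_r))$ form the basis dual to the vectors $v(\lambda_r)$, so they are left eigenvectors. The row $\ell_1$ is a polynomial in $\lambda_2,\dots,\lambda_n$ alone. Its values span all rows, because the monic polynomials of degree $n-1$ span the polynomials of degree less than $n$.

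Now take two controllable systems without zero input columns, marked by one and two primes. For real matrices $Q,R,S$ of compatible sizes, consider

$$P=Q+K'^TRK''+(A'+B'K')^TP(A''+B''K''). \tag{A.1}$$

This equation has a unique solution unless an eigenvalue of the first closed loop times an eigenvalue of the second equals $1$ [7, Chapter 4]. The solution is rational in $(K',K'')$, and we allow complex gains. Put $F=\operatorname{tr}(P^TS)$. For real stabilizing gains and $S=\mathbb E[x_0'x_0''^T]$,

$$F=\sum_{t\ge0}\mathbb E\big[x_t'^TQx_t''+u_t'^TRu_t''\big].$$

Choose a row and a regular gain for each system, and define

$$\phi(z,\zeta)=v'(z)^TQv''(\zeta)+\omega'(z)^TR\,\omega''(\zeta).$$

At the gains $K'(\lambda)$ and $K''(\mu)$, equation (A.1) gives

$$v'(\lambda_r)^TPv''(\mu_s)=\frac{\phi(\lambda_r,\mu_s)}{1-\lambda_r\mu_s}. \tag{A.2}$$

Expanding in the dual bases yields

$$F=\sum_{r,s}\frac{\phi(\lambda_r,\mu_s)}{1-\lambda_r\mu_s}\cdot\frac{\ell_r'S\ell_s''^T}{\big(\ell_r'v'(\lambda_r)\big)\big(\ell_s''v''(\mu_s)\big)} . \tag{A.3}$$

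**Lemma 16.** *If $\phi(z,1/z)=0$ for infinitely many $z$, then $P$ is constant over the stabilizing gains obtained from $(K_0',K_0'')$ by changing only the two chosen rows.*

**Proof.** The hypothesis gives $\phi(z,1/z)\equiv0$, so $\phi=(1-z\zeta)\psi$ for a polynomial $\psi$. The degrees of $\phi$ in $z$ and $\zeta$ are at most $n'$ and $n''$. Those of $\psi$ are therefore less than $n'$ and $n''$, and $\psi=v'(z)^TP_0v''(\zeta)$ for a constant matrix $P_0$. By (A.2), $P=P_0$ whenever each closed loop is stable with distinct eigenvalues. Continuity gives the remaining cases. ∎

### A.2 Decoupled feedback

Write $J^i=\sum_{h,l}J^i_{hl}$, where

$$J^i_{hl}=J^i_{lh}=\sum_{t\ge0}\mathbb E\big[(x^h_t)^T(Q^i)_{hl}x^l_t+(u^h_t)^T(R^i)_{hl}u^l_t\big]$$

depends only on the local gains of $h$ and $l$. Apply Section A.1 to subsystems $i$ and $j$, with $Q=(\Delta Q)_{ij}$, $R=(\Delta R)_{ij}$ and $S=(X_0)_{ij}$. Then $F=J^i_{ij}-J^j_{ij}$. Comparing terms in (A.1) shows that the equations of Theorem 12(b) say exactly that $P\equiv D$.

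*Sufficiency.* For every pair, either $S=0$ or $P$ is constant, so $F$ is constant. Hence $\sum_iJ^i_{ii}+2\sum_{i<j}J^i_{ij}$ is a potential.

*Necessity.* Let the game be potential and let $S\ne0$. The function $J^i-J^j=(J^i-\Pi)-(J^j-\Pi)$ is a sum of a term independent of $K'$ and a term independent of $K''$. Its only part involving both gains is $2F$. Therefore, for real stabilizing gains,

$$F(K',K'')=F(K',\bar K'')+F(\bar K',K'')-F(\bar K',\bar K'').$$

Choose $\bar K',\bar K''$ with nilpotent closed loops. The series on the right then terminate, so the rational function $F$ is a polynomial.

Fix a row and a regular gain for each subsystem. By the spanning property of $\ell_1$, the expression $\ell_1'S\ell_1''^T$ is a nonzero polynomial in $\lambda_2,\dots,\lambda_{n'},\mu_2,\dots,\mu_{n''}$. Fix distinct values of these variables in $(-1,1)$ at which it is nonzero.

For nonreal $z$ with $|z|=1$, take $\lambda_1=\rho z$ and $\mu_1=\rho\bar z$, and let $\rho\uparrow1$. The left side of (A.3) stays bounded, as does every term with $(r,s)\neq(1,1)$. Hence $\phi(z,1/z)=0$.

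By Lemma 16, the derivatives of $P$ with respect to the chosen rows vanish at the regular gains. These gains are dense among the stabilizing ones, and the rows were arbitrary. The rational function $P$ is therefore constant. This proves (b). ∎

### A.3 Full-state feedback

Apply Section A.1 with both systems equal to $(A,B)$, with $K'=K''=K$, and with $Q=\Delta Q$, $R=\Delta R$ and $S=X_0$. Then $F(K)=J^i-J^j$, and $P(K)$ is symmetric.

The equations of Theorem 12(a) make $P(K)$ constant. If they hold for all pairs, the losses differ by constants and $J^1$ is a potential. For necessity, we use the following lemma.

**Lemma 17.** *Let $a\ne b$ be rows such that*

$$F(K)=F(K+\mathbf e_a\alpha)+F(K+\mathbf e_b\beta)-F(K+\mathbf e_a\alpha+\mathbf e_b\beta) \tag{A.4}$$

*as rational functions of $K$ and of the row vectors $\alpha,\beta$. Then $P(K)$ is independent of row $a$.*

**Proof.** Fix an $a$-regular gain $K_0$ and use it for both systems, so that $\phi$ is symmetric.

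First let $n\ge2$. By the spanning property, $\ell_1B\mathbf e_b$ and $\ell_1X_0$ are nonzero polynomials in $\lambda_2,\dots,\lambda_n$. Fix distinct $\lambda_3,\dots,\lambda_n\in(-1,1)$ such that both remain nonzero polynomials in $\lambda_2$. All but finitely many $z$ on the unit circle are nonreal and make both nonzero at $\lambda_2=\bar z$. For such $z$, put

$$K^*=K(z,\bar z,\lambda_3,\dots,\lambda_n).$$

This gain is real, and $\ell_2=\bar\ell_1$. If $n=1$, put $K^*=K(z)$ with $z=\pm1$ instead. Then $\ell_1B\mathbf e_b$ and $\ell_1X_0$ are nonzero scalars.

In both cases, $(A+BK^*,B\mathbf e_a)$ is controllable, and $(A+BK^*,B\mathbf e_b)$ is stabilizable by the eigenvector test. Let

$$\delta(K)=\det\big(I-(A+BK)\otimes(A+BK)\big),$$

which is nonzero at stabilizing gains. Each of $\delta(K^*+\mathbf e_a\alpha)$, $\delta(K^*+\mathbf e_b\beta)$ and $\delta(K^*+\mathbf e_a\alpha+\mathbf e_b\beta)$ is thus a nonzero polynomial in $(\alpha,\beta)$. Fix $(\alpha,\beta)$ at which all three are nonzero. The right side of (A.4) is then continuous at $K^*$. Hence $F$ is bounded on the stabilizing gains near $K^*$.

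Multiply the unit-modulus eigenvalues by $\rho$, and let $\rho\uparrow1$ in (A.3) with $\mu=\lambda$.

For $n\ge2$, only the terms $(1,2)$ and $(2,1)$ can be unbounded, and they are equal. Moreover, $\ell_1X_0\ell_2^T$ tends to $\ell_1X_0\bar\ell_1^T$, which is positive because $X_0\succeq0$ and $\ell_1X_0\ne0$. Hence $\phi(z,1/z)=0$ for infinitely many $z$.

For $n=1$, we obtain $\phi(1,1)=\phi(-1,-1)=0$. Since $\phi=\phi_0+\phi_1(z+\zeta)+\phi_2z\zeta$, this forces $\phi=\phi_0(1-z\zeta)$.

In both cases, Lemma 16 shows that the derivative of $P(K)$ with respect to row $a$ vanishes at $K_0$. By density of the $a$-regular gains and rationality, it vanishes identically. ∎

Suppose now that the game is potential. Take a row $a$ of agent $i$ and a row $b$ of agent $j$. Since $F=(J^i-\Pi)-(J^j-\Pi)$, identity (A.4) holds for stabilizing $K$ and small $\alpha,\beta$. It therefore holds as a rational identity.

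By Lemma 17, $P$ and hence $F$ are independent of row $a$. Identity (A.4) then holds for the pair $(c,a)$ for every $c\ne a$. Applying Lemma 17 again shows that $P$ is independent of every row, and so is constant.

Comparing the terms of degrees $0$, $2$ and $1$ in (A.1) gives

$$\Delta Q=P-A^TPA,\qquad \Delta R+B^TPB=0,\qquad K^TB^TPA+A^TPBK=0\ \text{ for all }K .$$

Choosing $K=B^TPA$ in the last equation and taking the trace gives $B^TPA=0$. This proves (a). ∎
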